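\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Exa}{Example}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Fs}{F^{\star}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\allowdisplaybreaks

\begin{document}
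\title{The Limits of Deception in Social Learning\\ of a Changing State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defenses for social learning usually rely on outvoting the adversaries, or on agents that could learn the state unaided. We show that neither is needed when the state follows a slowly switching Markov chain. The adversaries may collude, form a majority, and know the present state and every observation made so far. They are only unable to foresee the future. For every graph, every collection of observation models, every family of possible coalitions and every matrix of positive switching rates, we determine exactly what an agent can learn under the best defense. The answer is obtained by refining the partition of the states given by reliable observations until it becomes lumpable. For almost every rate matrix, an agent whose observations carry any information at all attains exactly the long-run error of a Bayesian oracle that is told who is malicious, against any number of adversaries. This includes agents that cannot identify the state on their own. We also show that attacks through fake likelihood functions can defeat every defense only if the dynamics has a symmetry. Finally, we prove that for almost every rate matrix the log-linear learning rule, with combination weights learned from each agent's later observations, protects every connected group of informative normal agents that jointly identify the state.
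\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{I}{n} \emph{social learning}, agents linked by a graph infer a hidden state from private observations and from the messages of their neighbors \cite{Lalitha}. Cooperation matters most when no agent can identify the state alone. This is also where an agent is most exposed, since it depends on others for exactly those distinctions that it cannot check.

Ntemos, Bordignon, Vlaski and Sayed \cite{Ntemos} showed how severe the exposure is. One adversary with a fake likelihood function can drive an unguarded log-linear network to the wrong hypothesis, without knowing which hypothesis is true. They also showed that ignorance has a price: with uninformative observations, such an adversary cannot succeed under both hypotheses. Their work leaves open the case of a network that defends itself. \emph{When does deception succeed against every defense, and how does the answer depend on what the adversaries do not know?}

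If the state is fixed, ignorance offers little protection, because an adversary can guess the state or wait until it has learned it. We therefore let the state change, as in adaptive social learning \cite{ASL,HMMgraphs}. Even a perfectly informed adversary is then ignorant of the next transition. A claim about the present state is a forecast of that transition, and an agent can test the forecast even if it cannot observe the fact being claimed. Whatever is verified in this way can be used to test further claims. We prove that this process, carried to its end, yields everything that can be learned securely.

\subsection{Prior works}
Byzantine-resilient rules for a fixed state assume a bound $f$ on the number of adversaries and enough redundancy to outvote them \cite{Su,Mitra}. The rule in \cite{Mitra} asks for $2f+1$ agents that distinguish each pair of hypotheses, and for a suitably robust graph. Byzantine change detection likewise assumes an honest majority \cite{Huang}. In secure estimation of linear systems, the state must be recoverable from the sensors that remain after any $2f$ are removed \cite{Fawzi,Mishra}. A malicious majority can be tolerated if external evidence of trustworthiness is available \cite{Yemini}, or if each agent could solve its task alone \cite{Li}. We need none of these assumptions. The detection of malicious agents from public beliefs is studied in \cite{Shumovskaia}. For decision fusion with a binary Markov state, it is observed in \cite{Abrardo} that some attacks disturb the Markov statistics of the reports, while flipping a symmetric chain does not.

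The closest characterization known to us is that of Anilkumar, Sangwan, Narayanan and Prabhakaran \cite{Anilkumar}. They find the functions of i.i.d.\ sources that a central decoder can either compute or else expose a cheater, when the adversary sees only its own sources. The iterated sufficient statistics that they discuss are a static relative of our refinement. Their guarantees rest on data hidden from the adversary, whereas we hide nothing that has already happened. Undetectable misreporting of a Markov chain by one sender is studied in \cite{Renault,Horner}. Testing each expert conditionally on the claims of the others is the cross-calibration idea of \cite{Feinberg}.

We also use several established tools: lumpability and probabilistic bisimulation \cite{Kemeny,Larsen}, observability of hidden Markov models \cite{vanHandel}, relaying along labeled routes \cite{Dolev}, indistinguishable executions \cite{FLM}, unbiased substitutes for missing labels \cite{Natarajan}, and exponential weights \cite{CBL}. Our log-linear rule uses the fixed-share step of \cite{Herbster}. Pooling weights are learned from true labels in \cite{Neyman}. The principle that nearly equal losses force neighbors to agree appears in \cite{Kearns}, with true labels and without adversaries.

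\subsection{Our Contribution}
Suppose an agent must decide which of two coalitions is lying. It can rely on the observations that reach it without passing through either coalition. These observations induce a partition $\Pi$ of the states. Table~\ref{tab} lists what the agent can learn.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.3}
\caption{What can be learned under the best defense.}
\label{tab}
\centering
\begin{tabular}{|l||l|l|}
\hline
The adversaries & The agent can learn & Result\\
\hline
know the whole trajectory in advance & at most the cell of $\Pi$ & Theorem \ref{thm:foresight}\\
know everything up to the present & exactly the cell of the coarsest lumpable refinement of $\Pi$ & Theorem \ref{thm:main}\\
only fake their likelihood functions & exactly the state up to symmetries of the model & Theorem \ref{thm:inferential}\\
\hline
\end{tabular}
\end{table}

The middle row is our main result. The error is either within a constant factor of the oracle's error plus the switching probability, or bounded away from zero for every protocol. For almost every rate matrix the criterion reduces to access to \emph{one} informative agent, which may be the learner itself, and the oracle's error is attained exactly (Theorem~\ref{thm:oracle}). Lying is then no more harmful than silence.

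The protocols behind these results relay observations along many routes. Theorem~\ref{thm:loglinear} gives a light-weight alternative, in which agents exchange only beliefs and know nothing about the graph, the other agents' models, or the number of adversaries.

\subsection{Notation}
The state, the observations and the beliefs are set in boldface. We write $\|\cdot\|$ for the $\ell_1$ norm, $e_x$ for the point mass at $x$, $\I\{\cdot\}$ for an indicator, $\mathds{1}$ for the all-ones vector, and $D_{KL}$ for the KL divergence. For a matrix $Q$ and a set $S$, $Q(x,S)=\sum_{y\in S}Q(x,y)$. Logarithms are natural.

\section{System Model}
The agents $\cN=\{1,\dots,N\}$ form a connected undirected graph $\mathcal{G}$. The neighborhood $\cN_\ell$ includes $\ell$. The state takes values in a set $\Theta$ with $M\geq2$ elements.

\begin{Asm}{\bf (Slowly changing state).}\label{asm:state}
The state $\bt_i$, $i\geq0$, is a stationary Markov chain with known transition matrix $P=I+\eta Q$, where $0<\eta\leq1/4$. The rows of $Q$ sum to zero, $|Q(x,x)|\leq1$, and $Q(x,y)\geq q>0$ for $x\neq y$.
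\end{Asm}
The stationary law $\pi$ does not depend on $\eta$, and its smallest entry is $\pi_{\min}$. At time $i\geq1$, agent $\ell$ observes $\bz_{\ell,i}$ in a finite set $\mathcal{Z}$. Its observation model is $L_\ell(x)=L_\ell(\cdot|x)$, $x\in\Theta$. It then sends a message to each neighbor, receives their messages, and announces an estimate $\widehat{\bt}_{\ell,i}$. A \emph{protocol} specifies these steps for the normal agents. It may be randomized and may depend on the horizon $T$. Let $\cH_i$ be the history of all states, observations, messages and random choices up to the end of time $i$.

\begin{Asm}{\bf (No foresight).}\label{asm:causal}
Given $\cH_{i-1}$, the state $\bt_i$ has law $P(\bt_{i-1},\cdot)$. Given $\cH_{i-1}$ and $\bt_i$, the observations $\bz_{\ell,i}$ are independent with laws $L_\ell(\bt_i)$.
\end{Asm}
The malicious agents are otherwise unrestricted. Their messages at time $i$ may depend on $\cH_{i-1}$, on $\bt_i$, and on all current observations and messages, and may differ between recipients.

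We fix a normal agent $k$. The set $\Fs$ of malicious agents is an unknown member of a known family $\cF$ of subsets of $\cN\setminus\{k\}$. For instance, $\cF$ may consist of the sets of size at most $f$, or of all subsets. Our protocols use no prior knowledge of the graph or of other agents' models.

A \emph{question} is a function $g$ on $\Theta$. The choice $g=\id$ asks for the state itself. We define
\begin{align}
\err_T(g,F)\triangleq\sup_{\text{attacks by }F}\ \frac1T\sum_{i=1}^T\Pb\big(g(\widehat{\bt}_{k,i})\neq g(\bt_i)\big),\qquad
\err(g,F)\triangleq\limsup_{T\to\infty}\err_T(g,F).
\end{align}

For $A\subseteq\cN$, let $\Pi(A)$ be the partition of $\Theta$ in which $x,x'$ share a cell when $L_\ell(x)=L_\ell(x')$ for all $\ell\in A$. The set $A$ \emph{identifies the state} if all cells are singletons. Agent $\ell$ is \emph{informative} if $\Pi(\{\ell\})$ has more than one cell. Let $\cC(F)$ be the connected component of $k$ after $F$ is deleted from $\mathcal{G}$, and put
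\begin{align}
\Pi_{F,F'}\triangleq\Pi\big(\cC(F\cup F')\big).
\end{align}

Our benchmark is an \emph{oracle} that knows $F$. At time $i$ it forms the maximum a posteriori (MAP) estimate from all observations that can reach $k$ by then through $\cC(F)$. By stationarity its error probability is nonincreasing in $i$, and we denote the limit by $\delta(F)$. Since the adversaries may stay silent, every protocol has $\err(\id,F)\geq\delta(F)$.

\begin{Lem}{\bf (Error of the oracle).}\label{lem:oracle}
If $\cC(F)$ identifies the state, then $\delta(F)=O(\eta\log(1/\eta))$ as $\eta\to0$.
\end{Lem}
\begin{proof}
Apply maximum likelihood to the observations of $\cC(F)$ at the $n$ times ending at $i-N$. The error is at most $(n+N)\eta+Mb^n$, where $b\in(0,1)$ bounds the Bhattacharyya coefficients between the joint observation laws of distinct states. Take $n=\lceil\log\eta/\log b\rceil$.
\end{proof}
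When the KL divergences are finite, this order is optimal even for a fusion center with no adversaries \cite{KZ}.

\section{Social Learning with Adversaries}
\begin{Def}{\bf (Lumpable closure).}
A partition is \emph{lumpable} if $Q(x,S)=Q(x',S)$ whenever $S$ is a cell and $x,x'$ share a cell. Given $\Pi^0=\Pi$, let $x,x'$ share a cell of $\Pi^{j+1}$ when they share a cell of $\Pi^j$ and $Q(x,S)=Q(x',S)$ for all cells $S$ of $\Pi^j$. The \emph{closure} of $\Pi$ is $\overline{\Pi}\triangleq\Pi^M$.
\end{Def}
The sequence stabilizes in fewer than $M$ steps, so $\overline\Pi$ is lumpable. By induction, every lumpable refinement of $\Pi$ refines each $\Pi^j$. Hence $\overline\Pi$ is the coarsest lumpable refinement of $\Pi$.

Let $\kappa\in(0,2]$ be the smallest nonzero value of $|Q(x,S)-Q(x',S)|$ over $x,x'\in\Theta$ and $S\subseteq\Theta$. Let $\lambda$ be the smallest nonzero value of $\|L_\ell(x)-L_\ell(x')\|$ over normal agents $\ell$, with $\lambda=1$ if there is none. Put
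\begin{align}
K\triangleq(1+1/\lambda)(1+32/\kappa^2)^M .
\end{align}

\begin{Thm}{\bf (Exact condition for deception).}\label{thm:main}
Under Assumptions \ref{asm:state} and \ref{asm:causal}, the following hold.
\begin{enumerate}
\item For $\eta\leq\kappa/8$ there is a protocol with the following property. If $\Fs\in\cF$, and $g$ is constant on the cells of $\overline{\Pi}_{\Fs,F}$ for every $F\in\cF$, then
\begin{align}\label{eq:upper}
\err(g,\Fs)\leq13K\big(\delta(\Fs)+\eta\big).
\end{align}
\item If $F,F'\in\cF$ and $g$ is not constant on some cell of $\overline{\Pi}_{F,F'}$, then for every protocol, every $\eta$ and every $T$,
\begin{align}\label{eq:lower}
\err_T(g,F)+\err_T(g,F')\geq q\,\pi_{\min}/5 .
\end{align}
This holds even if the graph and all observation models are known.
\end{enumerate}
\end{Thm}
\begin{proof}
\emph{See} Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

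The factor $K$ involves neither the size of the network nor the number of adversaries. Together with Lemma~\ref{lem:oracle}, the theorem gives the following criterion.

\begin{Cor}{\bf (Securely learnable questions).}\label{cor:iff}
Suppose $\cC(F)$ identifies the state for every $F\in\cF$. There are protocols with $\max_{F\in\cF}\err(g,F)\to0$ as $\eta\to0$ if and only if $g$ is constant on the cells of $\overline\Pi_{F,F'}$ for all $F,F'\in\cF$. In that case the error can be made $O(\eta\log(1/\eta))$.
\end{Cor}

The defense works as follows. Each candidate coalition $F$ gives an account of the state, computed from the reports that avoid $F$. Two accounts that both fit the reliable observations must nearly always agree on the cell of $\Pi^0$. Suppose they nearly always agree on the cell of $\Pi^j$ but often differ on that of $\Pi^{j+1}$. They then make different forecasts of an event on whose outcome they will later agree, and one forecast must fail. Once the partition is lumpable, no such test remains, and the adversaries can run a second trajectory inside the true cell forever.

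\begin{Rem}
Part 1 does not need exact knowledge of the rates. Suppose each row of the true rate matrix is within $\kappa/4$, in $\ell_1$, of the row of the matrix $Q$ used to define the closure and the protocol. Then \eqref{eq:taylor} below holds with $s\kappa/2$ on the right, which is all that the proof uses. With the estimator of Lemma~\ref{lem:oracle} in place of the MAP estimator, the error remains $O(\eta\log(1/\eta))$ whenever $\cC(\Fs)$ identifies the state.
\end{Rem}

\subsection{Attack strategies with a known future}
The next result shows that the whole gain from $\Pi$ to $\overline\Pi$ is due to the adversaries' ignorance.

\begin{Thm}{\bf (Deception with foresight).}\label{thm:foresight}
Suppose the adversaries are told the entire state trajectory in advance. If $g$ is not constant on some cell of $\Pi_{F,F'}$, then every protocol has $\err(g,F)+\err(g,F')\geq5^{-7}q^2\pi_{\min}$, for every $\eta$.
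\end{Thm}
\begin{proof}
\emph{See} Appendix \ref{app:lower}.
\end{proof}
For $F=F'=\cN\setminus\{k\}$, the attack in the proof is silence. Hence an isolated agent cannot learn more than its own partition $\Pi(\{k\})$, however slowly the state changes. The dynamics lets it verify information that it could not have produced.

\subsection{Defense strategies with no loss}
\begin{Def}{\bf (Observable agents).}
A set $A\subseteq\cN$ is \emph{observable} if the vectors $P^jL_\ell(z|\cdot)$, for $\ell\in A$, $z\in\mathcal{Z}$ and $1\leq j\leq M$, span $\mathbb{R}^\Theta$.
\end{Def}
The matrix $P$ is strictly diagonally dominant, hence invertible. By the Cayley--Hamilton theorem, the span above is the smallest $Q$-invariant subspace containing the vectors $L_\ell(z|\cdot)$. It does not depend on $\eta$.

We have $\Pb(\bz_{\ell,i+j}=z\,|\,\cH_i)=[P^jL_\ell(z|\cdot)](\bt_i)$. Thus, for observable $A$, there are vectors $h_{\ell,j}(z)\in\mathbb{R}^\Theta$ such that
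\begin{align}\label{eq:label}
H_i\triangleq\sum_{\ell\in A}\sum_{j=1}^Mh_{\ell,j}(\bz_{\ell,i+j})\qquad\text{satisfies}\qquad\E[H_i\,|\,\cH_i]=e_{\bt_i}.
\end{align}
The vector $H_i$ may be far too noisy to reveal $\bt_i$, but nothing done up to time $i$ can bias it.

\begin{Thm}{\bf (Oracle performance under attack).}\label{thm:oracle}
There is a protocol with $\err(\id,\Fs)=\delta(\Fs)$ whenever $\cC(\Fs\cup F)$ is observable for every $F\in\cF$. Moreover, for fixed observation models and Lebesgue-almost every $Q$, every set that contains an informative agent is observable.
\end{Thm}
\begin{proof}
\emph{See} Appendix \ref{app:oracle}.
\end{proof}

\begin{Cor}{\bf (All or nothing).}\label{cor:generic}
For fixed observation models and almost every $Q$, one of the following holds.
\begin{enumerate}
\item Every $\cC(F\cup F')$ with $F,F'\in\cF$ contains an informative agent. Then one protocol attains $\delta(F)$ for all $F\in\cF$. This is always the case when $k$ itself is informative.
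\item Some $\cC(F\cup F')$ contains no informative agent. Then \eqref{eq:lower} holds for every nonconstant $g$.
\end{enumerate}
\end{Cor}
\begin{proof}
The first case is Theorem \ref{thm:oracle}. In the second, $\Pi_{F,F'}$ has a single cell and is lumpable, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Inferential attacks}
We now return to the adversaries of \cite{Ntemos}. In an \emph{inferential attack}, a malicious agent $\ell$ executes the protocol faithfully, but with a fixed fake model $\widehat L_\ell$ in place of $L_\ell$. We also allow it to pass its observations through a fixed memoryless channel, independently of the other agents.

Let $\mathrm{Sym}_{F,F'}$ be the group of permutations $\sigma$ of $\Theta$ such that
\begin{align}
Q(\sigma x,\sigma y)=Q(x,y)\quad\text{and}\quad L_\ell(\sigma x)=L_\ell(x)\qquad\text{for all }x,y\in\Theta,\ \ell\notin F\cup F'.
\end{align}

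\begin{Thm}{\bf (Fake likelihoods need a symmetry).}\label{thm:inferential}
Let each agent know only its own observation model.
\begin{enumerate}
\item For each $g$ there is a protocol with the following property. If $\cN\setminus\Fs$ identifies the state, and $g\circ\sigma=g$ for all $F\in\cF$ and $\sigma\in\mathrm{Sym}_{\Fs,F}$, then the long-run error on $g$ under each inferential attack by $\Fs$ is $O(\eta\log(1/\eta))$. The constant does not depend on the attack.
\item Suppose $g\circ\sigma\neq g$ for some $\sigma\in\mathrm{Sym}_{F,F'}$. Then every protocol has error at least $\pi_{\min}/2$ on $g$ under some inferential attack, either by $F$ when the true models are $L_\ell$, or by $F'$ when they are $L_\ell\circ\sigma$.
\end{enumerate}
\end{Thm}
\begin{proof}
\emph{See} Appendix \ref{app:inferential}.
\end{proof}
For the unguarded network of \cite{Ntemos}, the outcome depends on the adversaries' centrality and on the size of the distortion. Neither enters this criterion. With two states and unequal switching rates, the group is trivial. A single informative normal agent, anywhere in the graph, is then enough to defeat every inferential attack.

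\section{Analysis of a light-weight defense}
We now change the log-linear rule as little as possible. Starting from uniform beliefs, each normal agent $j$ computes
\begin{align}
\bphi_{j,i}(x)&=(1-\eta)\bmu_{j,i-1}(x)+\eta/M,\label{eq:evolve}\\
\bpsi_{j,i}(x)&\propto L_j(\bz_{j,i}|x)\,\bphi_{j,i}(x),\label{eq:adapt}\\
\bmu_{j,i}(x)&\propto\prod_{\ell\in\cN_j}\bpsi_{\ell,i}(x)^{a_{\ell j,i}},\label{eq:combine}
\end{align}
and announces a maximizer of $\bmu_{j,i}$. Only $\bpsi_{j,i}$ is transmitted. Any input to \eqref{eq:combine} that is not a probability vector with all entries at least $1/T$ is replaced by the uniform belief.

If $\{j\}$ is observable, agent $j$ forms the vector $H_{j,i}$ of \eqref{eq:label} from its own next $M$ observations. It charges neighbor $\ell$ the loss
\begin{align}\label{eq:loss}
c_{j,i}(\ell)=\sum_{x}\big(\bmu_{j,i}(x)-H_{j,i}(x)\big)\log\bpsi_{\ell,i}(x).
\end{align}
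The combination weights $a_{\ell j,i}$ are the exponential weights of Lemma~\ref{lem:hedge} for these losses, with delay $M+1$ and loss bound $(1+\max\|H_{j,i}\|)\log T$.

\begin{Thm}{\bf (Log-linear learning with any number of adversaries).}\label{thm:loglinear}
Let $\cC\ni k$ be a set of at least two normal agents that induces a connected subgraph of diameter $D$ and identifies the state. Suppose each member of $\cC$ is observable on its own, has finite KL divergences between its likelihoods, and follows \eqref{eq:evolve}--\eqref{eq:loss}. Then, whatever all other agents do,
\begin{align}\label{eq:light}
\err(\id,\cN\setminus\cC)\leq\eta+4M^2\Big(2D+\frac{13}{\lambda}\Big)^2\beta,\qquad\beta\triangleq\eta\log\frac M\eta-\log(1-\eta).
\end{align}
\end{Thm}
\begin{proof}
\emph{See} Appendix \ref{app:loglinear}.
\end{proof}
The bound has the optimal order $\eta\log(1/\eta)$. For almost every $Q$, the observability hypothesis only asks that the members of $\cC$ be informative. None of them needs to identify the state, and each may have arbitrarily many malicious neighbors.

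\section{Examples}
\begin{Exa}
Let $\Theta=\{1,2,3\}$ and $\Pi(\{k\})=\{\{1\},\{2,3\}\}$. The network consists of $k$ and two neighbors, each of which identifies the state. One of the two is malicious. If the state were fixed, $k$ could never decide between a neighbor that claims $2$ and one that claims $3$.

If $Q(2,1)\neq Q(3,1)$, then $\mathds{1}$, $e_1$ and $Qe_1$ are linearly independent. Hence $k$ is observable and attains the oracle's error. If $Q(2,1)=Q(3,1)$, the partition is lumpable, and every protocol can be deceived. If in addition $Q(1,2)\neq Q(1,3)$, then exchanging $2$ and $3$ is not a symmetry, so fake likelihoods alone do not suffice for this deception.
\end{Exa}

\begin{Exa}
Theorem~\ref{thm:main} goes beyond observability. Let $\Pi(\{k\})=\{\{1\},\{2,3,4\}\}$ and
\begin{align*}
Q=\frac15\begin{pmatrix}-3&1&1&1\\1&-3&1&1\\2&2&-5&1\\3&1&1&-5\end{pmatrix}.
\end{align*}
The row vector $(0,1,-2,1)$ is a left eigenvector of $Q$ and annihilates every $L_k(z|\cdot)$. So $k$ is not observable. The three rates into state $1$ are distinct, so the closure consists of singletons. Hence \eqref{eq:upper} holds with $g=\id$, for any number of adversaries.
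\end{Exa}

\begin{Exa}
Take a complete graph with at most $f$ adversaries, and two states that an informative agent $k$ cannot distinguish. Against adversaries with foresight, Theorem~\ref{thm:foresight} requires $2f+1$ agents that distinguish them, which is the classical count. Without foresight, and for almost every $Q$, it suffices to have $f+1$ such agents for each such pair. That many are needed even against adversaries that only fall silent.
\end{Exa}

\section{Conclusions}
We determined when a network that tracks a slowly changing state can be deceived regardless of its defense. The obstruction is lumpability for adversaries that know the present, and symmetry for adversaries that fake their likelihoods. For almost every rate matrix, neither obstruction affects an informative agent.

The guarantees concern long-run averages, and the transient can be long for nearly degenerate models. The protocols of Theorems~\ref{thm:main} and \ref{thm:oracle} may cost exponentially in $N$, while the rule of Theorem~\ref{thm:loglinear} is efficient but is only shown to be optimal in its order in $\eta$. It remains open whether an efficient rule can attain the oracle's error exactly, and what the exact criterion is when some transitions are forbidden.

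\appendices
\section{Proof of Theorem \ref{thm:main}, Part 1}\label{app:upper}
We use the standard bound for exponential weights \cite[Thm.~2.2]{CBL}, applied separately to each residue class modulo the delay \cite{Weinberger}.

\begin{Lem}{\bf (Exponential weights).}\label{lem:hedge}
Let $c_1,\dots,c_R\in[-G,G]^m$, let $d\geq1$ be an integer, and put $\gamma=G^{-1}\sqrt{2\log m/\lceil R/d\rceil}$. Define probability vectors $p_t(u)\propto\exp(-\gamma\sum_{r\geq1}c_{t-rd}(u))$, omitting terms with nonpositive index. Then, for every $u$,
\begin{align*}
\sum_{t=1}^R\big(\langle p_t,c_t\rangle-c_t(u)\big)\leq Gd\sqrt{2\lceil R/d\rceil\log m}.
\end{align*}
\end{Lem}
This holds for every loss sequence, so the losses may depend on the weights. In the proofs of Theorems \ref{thm:main}, \ref{thm:oracle} and \ref{thm:loglinear}, $o(1)$ refers to $T\to\infty$ and is uniform over attacks.

\emph{Relaying.} A \emph{route} is a list of distinct agents that ends at $k$. Each normal agent sends its current observation and its model to its neighbors, labeled with its identity. It accepts a report only if the last identity on the label is that of the sender. If it is not yet on the label, it appends itself and forwards the report at the next time. A report is due when it would arrive if forwarded without pause, which takes fewer than $N$ steps.

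For each route $w$, agent $k$ records a declared model $L^w$, taken from the first report due, and a sequence $\bz^w_i$. A missing or malformed observation is replaced by a fixed symbol. A missing or malformed model is replaced by the one that always emits that symbol.

Consider a route that avoids $\Fs$. By induction backward from $k$, it delivers the true model and observations of its origin if it is a path of $\mathcal{G}$, and nothing otherwise. In both cases $L^w$ is deterministic, and $\bz^w_i$ has law $L^w(\bt_i)$ given $\cH_{i-1}$ and $\bt_i$.

For $F\in\cF$, let $X_i^F$ be the MAP estimate of $\bt_i$ computed as if the reports that avoid $F$ were true. For each origin it uses one shortest route among those that avoid $F$ and have delivered. If the data have probability zero, $X_i^F$ is arbitrary. Every $X_i^F$ is $\cH_i$-measurable, and $X_i^{\Fs}$ is the oracle's estimate.

\emph{Tests.} Let $\tau=\lfloor\kappa/(8\eta)\rfloor$, $s=\eta\tau\in[\kappa/16,\kappa/8]$ and $\Gamma=I+sQ$. We have $P^\tau-\Gamma=\sum_{j<\tau}(P^j-I)\eta Q$. The rows of $P^j-I$ and of $Q$ have norms at most $2j\eta$ and $2$. Therefore
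\begin{align}\label{eq:taylor}
\|P^\tau(x,\cdot)-\Gamma(x,\cdot)\|\leq2s^2\leq s\kappa/4 .
\end{align}
Divide time into blocks of length $B=\lceil\sqrt T\rceil$. The first $n=B-\tau-N$ times of a block are its \emph{test times}. For an ordered pair $(F,F')$ and states $x,x'$, let $J$ be the set of test times with $X_i^F=x$ and $X_i^{F'}=x'$. Define
\begin{align}
\nu=\frac{|J|}{n},\qquad
U=\frac1n\sum_{i\in J}\big(e_{X^F_{i+\tau}}-\Gamma(x,\cdot)\big),\qquad
V_w=\frac1n\sum_{i\in J}\big(e_{\bz^w_{i+1}}-L^w(x)\big).
\end{align}
The \emph{defect} of $F$ in the block is
\begin{align}
\Delta(F)\triangleq\max_{F'\in\cF}\sum_{x,x'}\Big[\big(\|U\|-\tfrac{s\kappa}{2}\nu\big)^++\max_{w\text{ avoiding }F}\|V_w\|\Big]\in[0,4].
\end{align}
Agent $k$ can compute it by the end of the block. It applies Lemma~\ref{lem:hedge} to the blocks, with $d=1$ and the defects as losses, and obtains weights $p_r$ for block $r$. At each time $i$ of that block, after receiving its messages, it draws a fresh $F\sim p_r$ and announces $X_i^F$.

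\begin{Lem}{\bf (The true account has a small defect).}\label{lem:true}
Let $Y$ be the number of times in a block with $X_i^{\Fs}\neq\bt_i$. Then $\E\Delta(\Fs)\leq6\,\E Y/n+2\eta+o(1)$.
\end{Lem}
\begin{proof}
Write $X=X^{\Fs}$. A summand of $U$ equals
\begin{align*}
\big[e_{\bt_{i+\tau}}-P^\tau(\bt_i,\cdot)\big]+\big[P^\tau(\bt_i,\cdot)-\Gamma(\bt_i,\cdot)\big]+\big[e_{X_{i+\tau}}-e_{\bt_{i+\tau}}\big]+\big[\Gamma(\bt_i,\cdot)-\Gamma(X_i,\cdot)\big].
\end{align*}
By \eqref{eq:taylor}, the second bracket is absorbed by the allowance $s\kappa\nu/2$. The sets $J$ partition the test times, so the last two brackets contribute at most $4Y/n$ in total. For $w$ avoiding $\Fs$, a summand of $V_w$ equals
\begin{align*}
\Big[e_{\bz^w_{i+1}}-\sum_yP(\bt_i,y)L^w(y)\Big]+\Big[\sum_yP(\bt_i,y)L^w(y)-L^w(\bt_i)\Big]+\big[L^w(\bt_i)-L^w(X_i)\big].
\end{align*}
Here the last two brackets contribute at most $2\eta+2Y/n$ in total.

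It remains to bound the first bracket in each display. Each of its coordinates, multiplied by $\I\{i\in J\}$, is bounded by one, is $\cH_{i+\tau}$-measurable, and has mean zero given $\cH_i$. This is where Assumption~\ref{asm:causal} enters. Along each residue class modulo $\tau$, these terms are martingale differences. Let $m$ count the choices of $F'$, $x$, $x'$, route and coordinate. By the Azuma--Hoeffding bound, applied to each class, the expected maximum of the $m$ absolute averages is at most
\begin{align*}
\frac{\tau}{n}\sqrt{2\lceil n/\tau\rceil\log(2m)}=o(1).
\end{align*}
The first brackets contribute at most $M^2(M+|\mathcal{Z}|)$ times this maximum.
\end{proof}

\begin{Lem}{\bf (Accounts with small defects agree).}\label{lem:agree}
For every $F\in\cF$ and every realization, the fraction of test times at which $X_i^F$ and $X_i^{\Fs}$ lie in different cells of $\overline\Pi_{\Fs,F}$ is at most $K\big(\Delta(F)+\Delta(\Fs)+\tau/n\big)$.
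\end{Lem}
\begin{proof}
Let $\Pi^0=\Pi_{\Fs,F}$ and $\Delta=\Delta(F)+\Delta(\Fs)$. Let $\rho_j$ be the fraction of test times at which the two estimates lie in different cells of $\Pi^j$. For states $x,x'$, let $J,\nu,U,V_w$ refer to $(F,\Fs,x,x')$, and let $U',V_w'$ refer to $(\Fs,F,x',x)$. Both use the same set $J$.

Suppose $\Pi^0$ separates $x$ and $x'$. Then some $\ell\in\cC(\Fs\cup F)$ has $\|L_\ell(x)-L_\ell(x')\|\geq\lambda$. Take a path $w$ from $\ell$ to $k$ that avoids both sets. Then $V_w-V'_w=\nu\,(L_\ell(x')-L_\ell(x))$, so $\lambda\nu\leq\|V_w\|+\|V_w'\|$. Summing over such pairs gives
\begin{align}\label{eq:base}
\rho_0\leq\Delta/\lambda .
\end{align}

Now suppose $x,x'$ share a cell of $\Pi^j$ but not of $\Pi^{j+1}$. Some cell $S$ of $\Pi^j$ has $|Q(x,S)-Q(x',S)|\geq\kappa$. This cell contains both states or neither, so $|\Gamma(x,S)-\Gamma(x',S)|\geq s\kappa$. The entries of $U$ sum to zero, so $|\sum_{y\in S}U(y)|\leq\|U\|/2$, and the same holds for $U'$. Therefore
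\begin{align*}
\frac1n\sum_{i\in J}\big|\I\{X^F_{i+\tau}\in S\}-\I\{X^{\Fs}_{i+\tau}\in S\}\big|
&\geq s\kappa\nu-\tfrac12\|U\|-\tfrac12\|U'\|\\
&\geq\tfrac{s\kappa}{2}\nu-\tfrac12\big(\|U\|-\tfrac{s\kappa}{2}\nu\big)^+-\tfrac12\big(\|U'\|-\tfrac{s\kappa}{2}\nu\big)^+.
\end{align*}
A nonzero term on the left means that $\Pi^j$ separates the two estimates at time $i+\tau$. This happens for at most $n\rho_j+\tau$ test times $i$. Summing over these pairs $x,x'$ gives
\begin{align*}
\tfrac{s\kappa}{2}(\rho_{j+1}-\rho_j)\leq\rho_j+\tau/n+\Delta/2 .
\end{align*}
Since $s\kappa/2\geq\kappa^2/32$, the quantity $\rho_j+\tau/n+\Delta/2$ grows by a factor of at most $1+32/\kappa^2$ at each step. Together with \eqref{eq:base}, this yields $\rho_M\leq K(\Delta+\tau/n)$.
\end{proof}

We can now finish the proof. By the hypothesis on $g$, the event $g(X_i^F)\neq g(\bt_i)$ implies that either $X_i^{\Fs}\neq\bt_i$, or $\overline\Pi_{\Fs,F}$ separates $X_i^F$ from $X_i^{\Fs}$. By Lemma~\ref{lem:agree}, the expected number of errors in block $r$ is at most
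\begin{align*}
\E Y_r+(B-n)+nK\,\E\big[\langle p_r,\Delta_r\rangle+\Delta_r(\Fs)\big]+K\tau .
\end{align*}
Sum over the $R=\lfloor T/B\rfloor$ complete blocks. The remaining times number $o(T)$. Lemma~\ref{lem:hedge} gives $\sum_r\langle p_r,\Delta_r\rangle\leq\sum_r\Delta_r(\Fs)+o(R)$. Also, $\sum_r\E Y_r/T\to\delta(\Fs)$. By Lemma~\ref{lem:true},
\begin{align*}
\err(g,\Fs)\leq\delta(\Fs)+2K\big(6\delta(\Fs)+2\eta\big),
\end{align*}
which implies \eqref{eq:upper}.\hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:main}, Part 2, and Theorem \ref{thm:foresight}}\label{app:lower}
\begin{Lem}{\bf (Two explanations of one execution).}\label{lem:worlds}
Let $\bt,\bt'$ be coupled copies of the state process that share a cell of $\Pi_{F,F'}$ at all times. Suppose that, whichever of them is the true state, the adversaries can generate the other with this joint law. Then every protocol satisfies
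\begin{align*}
\err_T(g,F)+\err_T(g,F')\geq\frac1T\sum_{i=1}^T\Pb\big(g(\bt_i)\neq g(\bt_i')\big).
\end{align*}
\end{Lem}
\begin{proof}
Let $C=\cC(F\cup F')$ and $O=\cN\setminus(C\cup F\cup F')$. No edge joins $C$ to $O$. Build a system with one copy each of $C$, $F'\setminus F$ and $F\setminus F'$, linked as in $\mathcal{G}$, and with two copies $O_1,O_2$ of $O$. The agents of $F\cap F'$ are silent. The copy $O_1$ is linked to $F'\setminus F$ and hears silence from $F$. The copy $O_2$ is linked to $F\setminus F'$ and hears silence from $F'$.

Observations are drawn according to $\bt$ in $(F'\setminus F)\cup O_1$, and according to $\bt'$ in $(F\setminus F')\cup O_2$. In $C$ the two laws coincide. Every agent outside $F\cap F'$ runs the protocol.

For $C\cup(F'\setminus F)\cup O_1$, this is an execution on $\mathcal{G}$ with state $\bt$ and malicious set $F$. The adversaries generate $\bt'$ and simulate $(F\setminus F')\cup O_2$. Symmetrically, for $C\cup(F\setminus F')\cup O_2$ it is an execution with state $\bt'$ and malicious set $F'$. Agent $k$ announces the same estimate in both. It errs in at least one of them whenever $g(\bt_i)\neq g(\bt_i')$.
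\end{proof}

\emph{Theorem \ref{thm:main}, Part 2.} Consider the chain on pairs $(x,x')$ that share a cell of $\overline\Pi_{F,F'}$, with transition probabilities
\begin{align}\label{eq:coupling}
\Pb\big((x,x')\to(y,y')\big)=\frac{P(x,y)P(x',y')}{P(x,S)},\qquad y,y'\in S,\quad S\text{ a cell of }\overline\Pi_{F,F'}.
\end{align}
Lumpability gives $P(x,S)=P(x',S)$. Hence each coordinate moves according to $P$ given the joint past. Start the pair from a stationary law, whose marginals are necessarily $\pi$. Adversaries who see the new value of one coordinate can draw the new value of the other from \eqref{eq:coupling}. This respects Assumption~\ref{asm:causal}, so Lemma~\ref{lem:worlds} applies.

Let $\alpha$ be the stationary probability of the set $W=\{(x,x'):g(x)\neq g(x')\}$. Choose $y,y'$ in one cell with $g(y)\neq g(y')$. The pairs $(y,x')\notin W$ have total mass at least $\pi(y)-\alpha$. Each has $x'\neq y'$ and moves to $(y,y')\in W$ with probability at least $(1-\eta)\eta q\geq\eta q/2$. A pair leaves $W$ with probability at most $2\eta$. The flows into and out of $W$ are equal, so
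\begin{align*}
2\eta\alpha\geq\tfrac{\eta q}{2}\big(\pi(y)-\alpha\big).
\end{align*}
Since $q\leq1$, we get $\alpha\geq q\pi_{\min}/5$.\hfill$\blacksquare$

\emph{Theorem \ref{thm:foresight}.} Choose $y,y'$ in one cell of $\Pi_{F,F'}$ with $g(y)\neq g(y')$, and let $m=\lceil1/\eta\rceil$. Cut time into intervals of $3m$ transitions that share endpoints. Call an interval \emph{eligible} if $\bt$ starts and ends it at $y$ and stays in $\{y,y'\}$. Obtain $\bt'$ by redrawing the path on each eligible interval, independently, from its conditional law given eligibility.

Given the endpoints, the paths on different intervals are independent. Hence $(\bt,\bt')$ is exchangeable, and adversaries with foresight can generate either path from the other.

Fix an interval. Consider the event that $\bt$ stays at $y$, while $\bt'$ makes exactly two jumps: to $y'$ in the first third, and back in the last third. Its probability is at least
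\begin{align*}
\pi(y)(1-\eta)^{6m}(m\eta q)^2\geq5^{-6}q^2\pi_{\min},
\end{align*}
because $(1-\eta)^m\geq(3/4)^5>1/5$. On this event the values of $g$ differ throughout the middle third. Lemma~\ref{lem:worlds} completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}
Use the relaying scheme and the estimates $X_i^F$ of Appendix~\ref{app:upper}. For each union $F\cup F'$, agent $k$ takes the routes that avoid it. From their declared models it computes the coefficients of least Euclidean norm that would make \eqref{eq:label} valid, and it applies them to the reported observations. Call the result $H_i^{F\cup F'}$. If no coefficients exist, or if they could produce an entry larger than $T^{1/4}$ in absolute value, it sets $H_i^{F\cup F'}=0$. These vectors are available by time $i+M+N$.

Routes that avoid $\Fs\cup F$ are reliable, and $\cC(\Fs\cup F)$ is observable. The corresponding coefficients therefore exist and depend neither on $T$ nor on the attack. For large $T$,
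\begin{align}\label{eq:unbiased}
\E\big[H_i^{\Fs\cup F}\,\big|\,\cH_i\big]=e_{\bt_i}\qquad\text{for all }F\in\cF.
\end{align}
At time $i$, agent $k$ draws $F\sim p_i$ after receiving its messages and announces $X_i^F$. The weights $p_i$ come from Lemma~\ref{lem:hedge}, with $d=M+N+1$, $G=2T^{1/4}$ and
\begin{align}
c_i(F)=\sum_{F'\in\cF}p_i(F')\Big[H_i^{F\cup F'}(X_i^{F'})-H_i^{F\cup F'}(X_i^F)\Big].
\end{align}
The bracket is antisymmetric in $(F,F')$, so $\langle p_i,c_i\rangle=0$. In particular, all comparisons between two false candidates cancel. Lemma~\ref{lem:hedge} gives $-\sum_ic_i(\Fs)\leq O(T^{3/4})$. On the other hand, by \eqref{eq:unbiased},
\begin{align*}
-\E\,c_i(\Fs)=\E\sum_Fp_i(F)\Big[\I\{X_i^{\Fs}=\bt_i\}-\I\{X_i^F=\bt_i\}\Big]=\Pb(\widehat\bt_{k,i}\neq\bt_i)-\Pb(X_i^{\Fs}\neq\bt_i).
\end{align*}
Averaging over $i$ gives $\err(\id,\Fs)\leq\delta(\Fs)$. The reverse inequality always holds.

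For the second claim, let $\ell$ be informative and pick a nonconstant vector $v=L_\ell(z|\cdot)$. The invariant subspace generated by $\ell$ contains $\mathds{1}=\sum_{z'}L_\ell(z'|\cdot)$ and $v,Qv,\dots,Q^{M-2}v$. The determinant of these $M$ vectors is a polynomial in the off-diagonal entries of $Q$.

To see that it is not identically zero, extend $\mathds{1}$ and $v_1=v$ to a basis $\mathds{1},v_1,\dots,v_{M-1}$. Evaluate the determinant at the matrix that sends $v_j$ to $v_{j+1}$ for $j<M-1$ and sends $\mathds{1}$ and $v_{M-1}$ to zero. This matrix has zero row sums and gives a nonzero value. A nonzero polynomial vanishes only on a null set, and there are finitely many agents.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:inferential}}\label{app:inferential}
We use the following result \cite[Thm.~1]{AHL}. Consider a stationary $M$-state hidden Markov model whose transition matrix is ergodic and has full rank, and whose emission laws are pairwise distinct. Any $M$-state hidden Markov model with the same law of $2M+1$ consecutive observations has the same parameters, up to a permutation of the states.

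\emph{Part 1.} All agents relay faithfully. Thus $k$ receives every declared model and, within $N$ steps, the vector of all reported observations. These vectors form a hidden Markov model with transition matrix $P$ and emission laws $W(x)=\bigotimes_\ell W_\ell(x)$, where $W_\ell=L_\ell$ for $\ell\notin\Fs$. The laws $W(x)$ are distinct, because the normal agents identify the state.

Let $\mathcal{W}$ be the set of product emission models $W'$ for which there is an $F\in\cF$ such that $W'_\ell$ is the declared model for all $\ell\notin F$. This set is compact and contains $W$. From the first $\lceil\sqrt T\rceil$ report vectors, $k$ forms the empirical law of $2M+1$ consecutive vectors. It chooses $\widehat W\in\mathcal{W}$ whose induced law is closest in $\ell_1$. By the ergodic theorem, continuity and compactness, $\widehat W$ approaches almost surely the set $\mathcal{W}_0\subseteq\mathcal{W}$ of models that induce the true law.

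Let $W'\in\mathcal{W}_0$, with associated set $F$. By the cited result, $W'=W\circ\sigma$ for a permutation $\sigma$ that preserves $P$. For $\ell\notin F\cup\Fs$ we have $L_\ell=W'_\ell=L_\ell\circ\sigma$. Hence $\sigma\in\mathrm{Sym}_{\Fs,F}$, and so $g\circ\sigma=g$. It follows that $W'$ and $W$ give the same joint law to $g(\bt_i)$ and any window of reports.

Agent $k$ uses the window of $\lceil1/\eta\rceil$ report vectors that ends at time $i-N$. It announces a state that has the MAP value of $g$ under $\widehat W$. The estimated joint law converges to the true one on a fixed finite set, so the risk of this rule converges to the Bayes risk. For $i\geq2\sqrt T$, the window and $\bt_i$ are asymptotically independent of $\widehat W$, because the chain is ergodic. The long-run error therefore equals the Bayes risk.

For small $\eta$, the window contains the observations of the normal agents that the estimator in Lemma~\ref{lem:oracle} would use. Hence the Bayes risk is $O(\eta\log(1/\eta))$, with a constant that does not depend on the attack.

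\emph{Part 2.} Draw all observations from $L_\ell(\bt_i)$. Let the agents in $F$ run the protocol with the models $L_\ell\circ\sigma$, and let all others use $L_\ell$. This is an inferential attack by $F$.

Now put $\bt_i'=\sigma^{-1}\bt_i$, which is also a stationary chain with transition matrix $P$. The same observations have laws $(L_\ell\circ\sigma)(\bt'_i)$. Every agent outside $F'$ is using $L_\ell\circ\sigma$, either because it lies in $F$ or because $L_\ell\circ\sigma=L_\ell$. The execution is therefore also an inferential attack by $F'$, with state $\bt'$ and true models $L_\ell\circ\sigma$. The two error probabilities sum to at least $\Pb(g(\sigma\bt'_i)\neq g(\bt'_i))\geq\pi_{\min}$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:loglinear}}\label{app:loglinear}
Write $\overline\E$ for expectation followed by averaging over $i=1,\dots,T$. For a random sequence $Y$, let $\rms{Y}=(\overline\E\|Y_i\|^2)^{1/2}$. For $\ell\in\cC$, finiteness of the divergences means that the laws $L_\ell(x)$ have a common support. The entries of $\bpsi_{\ell,i}$ are then at least $\eta/M$ times the smallest positive likelihood. For large $T$, these beliefs are never replaced.

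Let $m_{\ell,i}=\sum_x\bphi_{\ell,i}(x)L_\ell(x)$. For $j\in\cC$ and $\ell\in\cN_j\cap\cC$, define
\begin{align*}
\Lambda_j=-\overline\E\log\bmu_{j,i}(\bt_i),\qquad
A_{j\ell}=\overline\E\,D_{KL}(\bmu_{j,i}\|\bpsi_{\ell,i}),\qquad
R_\ell=\overline\E\,D_{KL}(L_\ell(\bt_i)\|m_{\ell,i}).
\end{align*}

\emph{Step 1: an inequality for each normal link.} By \eqref{eq:label}, $\E[c_{j,i}(u)|\cH_i]=\langle\bmu_{j,i}-e_{\bt_i},\log\bpsi_{u,i}\rangle$ for every $u\in\cN_j$, malicious or not. By \eqref{eq:combine}, $\sum_ua_{uj,i}\log\bpsi_{u,i}$ differs from $\log\bmu_{j,i}$ by a multiple of $\mathds{1}$, which is orthogonal to $\bmu_{j,i}-e_{\bt_i}$. Hence
\begin{align*}
\E\Big[\sum_ua_{uj,i}c_{j,i}(u)-c_{j,i}(\ell)\,\Big|\,\cH_i\Big]=D_{KL}(\bmu_{j,i}\|\bpsi_{\ell,i})-\log\bmu_{j,i}(\bt_i)+\log\bpsi_{\ell,i}(\bt_i).
\end{align*}
The regret in Lemma~\ref{lem:hedge} is $O(\sqrt T\log T)$, so
\begin{align}\label{eq:s1}
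\Lambda_j+A_{j\ell}\leq-\overline\E\log\bpsi_{\ell,i}(\bt_i)+o(1).
\end{align}
Conditioning \eqref{eq:adapt} on $\cH_{i-1}$ and $\bt_i$ gives
\begin{align}\label{eq:s2}
-\overline\E\log\bpsi_{\ell,i}(\bt_i)=-\overline\E\log\bphi_{\ell,i}(\bt_i)-R_\ell .
\end{align}
If $\bt_i=\bt_{i-1}$, then $\bphi_{\ell,i}(\bt_i)\geq(1-\eta)\bmu_{\ell,i-1}(\bt_{i-1})$. A switch has probability at most $\eta$, and $\bphi_{\ell,i}(\bt_i)\geq\eta/M$ always. Thus
\begin{align}\label{eq:s3}
-\overline\E\log\bphi_{\ell,i}(\bt_i)\leq\Lambda_\ell+\beta+(\log M)/T .
\end{align}
Combining \eqref{eq:s1}--\eqref{eq:s3}, we obtain, with a common $\beta_T=\beta+o(1)$,
\begin{align}\label{eq:link}
\Lambda_j+A_{j\ell}+R_\ell\leq\Lambda_\ell+\beta_T .
\end{align}

\emph{Step 2: normal neighbors agree.} Taking $j=\ell$ in \eqref{eq:link} gives $R_\ell\leq\beta_T$. Adding \eqref{eq:link} for the two directions of a link cancels the finite terms $\Lambda_j,\Lambda_\ell$ and gives $A_{j\ell}\leq2\beta_T$. By Pinsker's inequality, $\rms{\bmu_j-\bpsi_\ell}\leq2\sqrt{\beta_T}$, including for $j=\ell$. The triangle inequality, \eqref{eq:evolve} and the common initial belief then give, for neighbors $j,\ell\in\cC$,
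\begin{align}\label{eq:close}
\rms{\bpsi_j-\bpsi_\ell}\leq4\sqrt{\beta_T},\qquad
\rms{\bphi_j-\bphi_\ell}\leq4\sqrt{\beta_T},\qquad
\rms{m_\ell-L_\ell(\bt)}\leq\sqrt{2\beta_T}.
\end{align}

\emph{Step 3: agreement despite independent noise forces concentration.} Fix $\ell\in\cC$ and a neighbor $j\in\cC$ with $j\neq\ell$. Condition on $\cH_{i-1}$ and $\bt_i=\theta$, and write $\phi=\bphi_{\ell,i}$, $m=m_{\ell,i}$ and $L=L_\ell$. Let $v_{\ell,i}$ be the $\phi$-mass of $\{x:L(x)\neq L(\theta)\}$. Let $\psi^z$ be the Bayes update of $\phi$ after observation $z$. Then
\begin{align*}
\lambda v_{\ell,i}\leq\sum_x\phi(x)\|L(x)-m\|+\|m-L(\theta)\|=\sum_zm(z)\|\psi^z-\phi\|+\|m-L(\theta)\|.
\end{align*}
Let $y$ be any probability vector. Since $\phi=\sum_zm(z)\psi^z$ and $0\leq\|\psi^z-y\|\leq2$, we have
\begin{align*}
\sum_zm(z)\|\psi^z-\phi\|\leq2\sum_zm(z)\|\psi^z-y\|\leq2\sum_zL(z|\theta)\|\psi^z-y\|+2\|m-L(\theta)\|.
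\end{align*}
Take $y=\bpsi_{j,i}$, which is conditionally independent of $\bz_{\ell,i}$, and average over it. This gives
\begin{align*}
\lambda v_{\ell,i}\leq2\,\E\big[\|\bpsi_{\ell,i}-\bpsi_{j,i}\|\,\big|\,\cH_{i-1},\bt_i\big]+3\|m_{\ell,i}-L_\ell(\bt_i)\|.
\end{align*}
By Jensen's inequality and \eqref{eq:close}, $\lambda\rms{v_\ell}\leq(8+3\sqrt2)\sqrt{\beta_T}\leq13\sqrt{\beta_T}$.

\emph{Step 4: combining the agents' distinctions.} Choose $\cC_0\subseteq\cC$ with fewer than $M$ members that identifies the state, by adding agents one at a time so that each refines the partition. Every state other than $\bt_i$ is distinguished from it by a member of $\cC_0$. Hence
\begin{align*}
1-\bphi_{k,i}(\bt_i)\leq\sum_{\ell\in\cC_0}\Big(v_{\ell,i}+\tfrac12\|\bphi_{k,i}-\bphi_{\ell,i}\|\Big).
\end{align*}
Applying \eqref{eq:close} along paths of length at most $D$ gives $\rms{1-\bphi_k(\bt)}\leq M(2D+13/\lambda)\sqrt{\beta_T}$.

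The estimate announced at time $i-1$ maximizes $\bphi_{k,i}$. If it is wrong, then either $\bt_i\neq\bt_{i-1}$ or $\bphi_{k,i}(\bt_i)\leq1/2$. Markov's inequality now yields \eqref{eq:light}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Lalitha} A. Lalitha, T. Javidi, and A. D. Sarwate, ``Social learning and distributed hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{Ntemos} K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, ``Deception in social learning,'' arXiv:2103.14729, 2021.
\bibitem{ASL} V. Bordignon, V. Matta, and A. H. Sayed, ``Adaptive social learning,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{HMMgraphs} M. Kayaalp, V. Bordignon, S. Vlaski, and A. H. Sayed, ``Hidden Markov modeling over graphs,'' in \emph{Proc. IEEE Data Science and Learning Workshop}, 2022.
\bibitem{Su} L. Su and N. H. Vaidya, ``Defending non-Bayesian learning against adversarial attacks,'' \emph{Distributed Computing}, 2019.
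\bibitem{Mitra} A. Mitra, J. A. Richards, and S. Sundaram, ``A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience,'' arXiv:1907.03588, 2019.
\bibitem{Huang} Y.-C. Huang, Y.-J. Huang, and S.-C. Lin, ``Asymptotic optimality in Byzantine distributed quickest change detection,'' arXiv:1909.02686, 2019.
\bibitem{Fawzi} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, 2014.
\bibitem{Mishra} S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, ``Secure state estimation against sensor attacks in the presence of noise,'' arXiv:1510.02462, 2015.
\bibitem{Yemini} M. Yemini, A. Nedi\'c, A. Goldsmith, and S. Gil, ``Characterizing trust and resilience in distributed consensus for cyberphysical systems,'' arXiv:2103.05464, 2021.
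\bibitem{Li} J. Li, W. Abbas, and X. Koutsoukos, ``Byzantine resilient distributed multi-task learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{Shumovskaia} V. Shumovskaia, M. Kayaalp, and A. H. Sayed, ``Detection of malicious agents in social learning,'' arXiv:2403.12619, 2024.
\bibitem{Abrardo} A. Abrardo, M. Barni, K. Kallas, and B. Tondi, ``A message passing approach for decision fusion in adversarial multi-sensor networks,'' arXiv:1702.08357, 2017.
\bibitem{Anilkumar} H. K. P. Anilkumar, N. Sangwan, V. Narayanan, and V. M. Prabhakaran, ``Byzantine distributed function computation,'' arXiv:2503.01522, 2025.
\bibitem{Renault} J. Renault, E. Solan, and N. Vieille, ``Dynamic sender--receiver games,'' \emph{J. Econ. Theory}, 2013.
\bibitem{Horner} J. H\"orner, X. Mu, and N. Vieille, ``Keeping your story straight: Truthtelling and liespotting,'' working paper, 2017.
\bibitem{Feinberg} Y. Feinberg and C. Stewart, ``Testing multiple forecasters,'' \emph{Econometrica}, 2008.
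\bibitem{Kemeny} J. G. Kemeny and J. L. Snell, \emph{Finite Markov Chains}. Van Nostrand, 1960.
\bibitem{Larsen} K. G. Larsen and A. Skou, ``Bisimulation through probabilistic testing,'' \emph{Information and Computation}, 1991.
\bibitem{vanHandel} R. van Handel, ``Observability and nonlinear filtering,'' \emph{Probab. Theory Relat. Fields}, 2009.
\bibitem{Dolev} D. Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, 1982.
\bibitem{FLM} M. J. Fischer, N. A. Lynch, and M. Merritt, ``Easy impossibility proofs for distributed consensus problems,'' \emph{Distributed Computing}, 1986.
\bibitem{Natarajan} N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, ``Learning with noisy labels,'' in \emph{Proc. NIPS}, 2013.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{Herbster} M. Herbster and M. K. Warmuth, ``Tracking the best expert,'' \emph{Machine Learning}, 1998.
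\bibitem{Neyman} E. Neyman and T. Roughgarden, ``No-regret learning with unbounded losses: The case of logarithmic pooling,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{Kearns} M. Kearns, A. Roth, and E. Ryu, ``Networked information aggregation via machine learning,'' preprint, 2025.
\bibitem{KZ} R. Khasminskii and O. Zeitouni, ``Asymptotic filtering for finite state Markov chains,'' \emph{Stochastic Process. Appl.}, 1996.
\bibitem{Weinberger} M. J. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{AHL} G. Alexandrovich, H. Holzmann, and A. Leister, ``Nonparametric identification and maximum likelihood estimation for hidden Markov models,'' \emph{Biometrika}, 2016; arXiv:1404.4210.
\end{thebibliography}
\end{document}
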